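\documentclass[reqno,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Real}{Re}
\newcommand{\QW}{\mathcal{QW}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fr}{\mathfrak r}
\newcommand{\sN}{\mathsf N}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
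\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Quantum Wasserstein Barycenters beyond Gaussian States:\\
Uniqueness, Monge Maps, and the Limits of Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove quantum counterparts of the Agueh--Carlier uniqueness theorem and of
Brenier's theorem for the quadratic transport costs of Golse--Mouhot--Paul and
De Palma--Trevisan. The role of absolute continuity is played by an explicit
condition on a single state, which we call regularity. Regular states form a
dense $G_\delta$ subset of the states of finite energy.

If one input is regular, then the $2$-quantum Wasserstein barycenter is unique,
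faithful and stable, for all weights and for arbitrary other inputs of finite
energy. Its optimal coupling with the regular input is unique and is induced by
a map, namely a unital $*$-homomorphism. The optimal coupling of a regular state
with any target satisfying a core condition, for instance any faithful Gaussian
state, is also unique and induced by a map. The proof shows that the range of
the Stinespring isometry of an optimal plan is invariant under the resolvents of
the Kantorovich potential and of its linear perturbations.

For Gaussian families, Gerolin and Lin showed that one faithful input forces
uniqueness. We show that this hypothesis does not suffice in general. In the
quantum-state formulation, a single faithful input can have a disc of
barycenters. In the quantum-channel formulation, uniqueness can fail for two
inputs, one of which is a faithful thermal state.
\end{abstract}

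\begingroup
\footnotesize
\tableofcontents
\endgroup

\section{Introduction}

This paper concerns the uniqueness and the structure of Wasserstein barycenters
of quantum states. Let $\cH=L_2(\R^m)$, let
$(R_1,\ldots,R_{2m})=(Q_1,P_1,\ldots,Q_m,P_m)$ be the canonical observables in
units where $\hbar=1$, and put $H=\sum_jR_j^2\geq\I$. We write $\cS_2$ for the
set of states $\sigma$ on $\cH$ with $\Tr(H\sigma)<\infty$. For
$\tau\in\{\pm1\}$, the $2$-quantum Wasserstein cost is
\begin{equation}\label{eq:qw}
\QW_{2,\tau}^2(\rho,\sigma):=\inf_{\pi\in\Gamma_\tau(\rho,\sigma)}
\Tr\bigl(C^{(\tau)}\pi\bigr),
\qquad
C^{(\tau)}:=\sum_{j=1}^{2m}\bigl(R_j\otimes\I-\I\otimes R_j^{(\tau)}\bigr)^2 .
\end{equation}
In the quantum-state formulation $\tau=+1$ of Golse--Mouhot--Paul~\cite{GMP},
one takes $R_j^{(\tau)}=R_j$, and $\Gamma_\tau(\rho,\sigma)$ consists of the
states on $\cH\otimes\cH$ with marginals $\rho$ and $\sigma$. In the
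quantum-channel formulation $\tau=-1$ of De Palma--Trevisan~\cite{DPT}, one
takes $R_j^{(\tau)}=R_j^\top$ and states on $\cH\otimes\cH^*$ with marginals
$\rho$ and $\sigma^\top$. Given inputs $\sigma_1,\ldots,\sigma_N\in\cS_2$ and
weights $\alpha_s>0$ with $\sum_s\alpha_s=1$, a \emph{barycenter} is a state
that attains
\begin{equation}\label{eq:bar}
\inf_{\rho}\ \sum_{s=1}^N\alpha_s\,\QW_{2,\tau}^2(\rho,\sigma_s).
\end{equation}
Gerolin and Lin~\cite{GL} introduced this problem and proved existence and
duality for it.

\medskip
\noindent\textbf{Non-Gaussian quantum states.}
The classical theory rests on a hypothesis about one input alone. If one measure
is absolutely continuous, then the Wasserstein barycenter is unique, whatever
the other measures and the weights are~\cite{AC}. The reason is Brenier's
theorem~\cite{Bre}: every optimal plan out of that measure is induced by a map,
and the average of two different such plans is not.

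The main theorem of~\cite{GL} gives uniqueness in \eqref{eq:bar} when one input
is faithful and \emph{all} inputs are Gaussian. Its proof passes through a
semidefinite program for covariance matrices, which has no counterpart for other
states. This leaves the following question.
\begin{quote}\itshape
Is there a condition on one input that forces uniqueness of the barycenter for
arbitrary other inputs, and is faithfulness such a condition?
\end{quote}
The first answer is yes, and the condition holds for a generic state in the
sense of Baire. The second answer is no. As in the classical theory, uniqueness
comes from the existence of optimal transport maps.

We know of no earlier theorem that produces such maps for \eqref{eq:qw} with a
general target. Caglioti--Golse--Paul~\cite{CGP} proved Kantorovich duality for
$\tau=+1$ and obtained optimal potentials as quadratic forms on the ranges of
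$\sqrt\rho$ and $\sqrt\sigma$. Under boundedness assumptions on the potentials
they derived a gradient identity on the support of an optimal coupling, and they
observed that a quantum version of Monge's problem was still missing.
De Palma--Trevisan~\cite{DPT} identified couplings with channels. They showed
that the identity channel is optimal from a state to itself, and that
attenuators and amplifiers are optimal between thermal states; these last
channels are not multiplicative. Gaussian marginals are studied further
in~\cite{HADGH}.

Two older ideas influenced our argument. The first is that a unital completely
positive map with no nontrivial dilation is multiplicative, and that such maps
can be reached by successive dilations~\cite{DM,Arv,DK}. The second is the use
of Baire category to prove uniqueness of minimizers, as in Ma\~n\'e's
work~\cite{Man}. There the functional is perturbed. Here the cost is fixed, and
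one residual set of states serves all the problems \eqref{eq:bar} at once.

\subsection*{Main contributions and organization of the paper}

\noindent\textbf{Uniqueness and Monge maps.}
We define regular states by three inequalities on their spectral data and show
that they are generic (Theorem~\ref{thm:generic}). One regular input makes the
barycenter unique and faithful, and the optimal plan from that input is a map
(Theorem~\ref{thm:AC}). The same argument solves the two-marginal Monge problem
(Theorem~\ref{thm:Brenier}). Both results hold in both formulations and for any
number of modes.

\noindent\textbf{Nonuniqueness for faithful inputs.}
Theorem~\ref{thm:counter} shows that faithfulness cannot replace regularity in
either formulation. In the channel formulation, even a faithful thermal input
does not force uniqueness.

\noindent\textbf{Organization of the paper.}
Section~\ref{sec:results} contains the statements, and
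Section~\ref{sec:prelim} recalls the results that we use.
Section~\ref{sec:unique} proves genericity, the Monge property and uniqueness.
Section~\ref{sec:counter} constructs the counterexamples. Two explicit
computations for them are given in the appendices.

\section{Statement of the main results}\label{sec:results}

We denote the Hilbert--Schmidt norm by $\|\cdot\|_2$ and equip $\cS_2$ with the
complete metric
\[
\mathsf d(\sigma,\sigma'):=\bigl\|H^{1/2}(\sqrt\sigma-\sqrt{\sigma'})\bigr\|_2 .
\]
Convergence in $\mathsf d$ amounts to convergence in trace norm together with
convergence of the energy.

\subsection{Regular states}

\begin{definition}[Probes and regular states]\label{def:regular}
Let $\sigma\in\cS_2$ have eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, and
let $y\in\Z^{2m}$ and $d\geq1$. A \emph{probe of type $(y,d)$} for $\sigma$ is a
finite family of isometries $E_0,\ldots,E_L:\C^d\to\cH$ with the following
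properties. Each $\Pi_k:=E_kE_k^*$ is a spectral projection of $\sigma$, on
whose range $\sigma$ has the eigenvalues
$\lambda_{kd+1},\ldots,\lambda_{(k+1)d}$. With
\[
c_k:=\lambda_{(k+1)d},\qquad
\Pi:=\sum_{i=0}^L\Pi_i,\qquad
\Pi_{>k}:=\I-\sum_{i=0}^k\Pi_i,\qquad
t_k:=\Tr(H\sigma\Pi_{>k}),
\]
one has
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $Lc_0>1$, and $t_k<c_k^{12}$ for $0\leq k\leq L$;
\item $\lambda_{kd+1}<(1+L^{-2})\,c_k$ for $1\leq k\leq L$;
\item $\|\Pi(R_j-y_j)\,\sigma^{-1/2}(E_0+E_k)\|_2<L^{-2}$ for $1\leq k\leq L$
and $1\leq j\leq2m$.
\end{enumerate}
The state $\sigma$ is \emph{regular} if it is faithful and, for every
$y\in\Z^{2m}$, it has probes of type $(y,d)$ with $d$ arbitrarily large.
\end{definition}

Conditions (P1) and (P2) say that the first $d$ eigenvalues are followed by many
nearly flat and widely separated groups. By (P3), a slight tilt of each group
towards the first one produces vectors on which all compressed quadratures are
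close to the classical values $y_j$. Like the definition of a Liouville number,
regularity constrains only a sparse sequence of scales.

\begin{theorem}[Regular states are generic]\label{thm:generic}
The regular states form a dense $G_\delta$ subset of $(\cS_2,\mathsf d)$. The
regular states with $\Tr(H^k\sigma)<\infty$ for all $k$ are also dense.
\end{theorem}

\subsection{Barycenters and transport maps}

For $\tau=+1$, let $\top$ denote transposition in the Fock basis. Put
$\sigma_{[+1]}:=\sigma^\top$ and $\sigma_{[-1]}:=\sigma$. If $\sigma$ is
faithful, each $\pi\in\Gamma_\tau(\rho,\sigma)$ determines a unique normal
unital completely positive map $\Phi_\pi$ on $\cB(\cH)$ such that
\begin{equation}\label{eq:Phi}
\Tr\bigl(\pi\,(X\otimes Y^\top)\bigr)
=\Tr\bigl(\sigma_{[\tau]}^{1/2}\,\Phi_\pi(X)\,\sigma_{[\tau]}^{1/2}\,Y\bigr),
\qquad X,Y\in\cB(\cH);
\end{equation}
see \cite[Prop.~2]{DPT} and Section~\ref{subsec:HS}. The correspondence
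$\pi\mapsto\Phi_\pi$ is affine and injective. A classical Markov operator comes
from a map exactly when it is multiplicative, which suggests the next
definition.

\begin{definition}[Monge couplings]
The coupling $\pi$ is a \emph{Monge coupling} if $\Phi_\pi$ is a
$*$-homomorphism.
\end{definition}

Equivalently, the associated channel applies a unitary $\cH\to\cH\otimes\cK_0$
and discards the factor $\cK_0$, without using any ancilla. The operators $T_j$
defined by $e^{itT_j}=\Phi_\pi(e^{itR_j})$ then satisfy the canonical
commutation relations. They are the components of the transport map.

\begin{theorem}[Quantum Agueh--Carlier theorem]\label{thm:AC}
Let $m,N\geq1$ and $\tau\in\{\pm1\}$. Let $\sigma_1$ be regular, and let
$\sigma_2,\ldots,\sigma_N\in\cS_2$ and the weights $\alpha_s>0$ be arbitrary.
Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item problem \eqref{eq:bar} has exactly one barycenter $\overline\rho$;
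\item $\overline\rho$ is faithful;
\item the optimal coupling in $\Gamma_\tau(\overline\rho,\sigma_1)$ is unique
and is a Monge coupling.
\end{enumerate}
\end{theorem}

\begin{corollary}[Stability]\label{cor:stability}
In the setting of Theorem~\ref{thm:AC}, let $\sigma_s^n\to\sigma_s$ in $\cS_2$
and $\alpha_s^n\to\alpha_s$. If $\rho_n$ is any barycenter of $(\sigma_s^n)_s$
with weights $(\alpha_s^n)_s$, then $\rho_n\to\overline\rho$ in trace norm.
\end{corollary}

For the two-marginal problem, call $\rho\in\cS_2$ \emph{full} if $\Ran\sqrt\rho$
is a core for every $R_j$. Faithful Gaussian states are full, and so are
faithful states in $\cS_2$ that commute with $H$: in both cases $\Ran\sqrt\rho$
contains the Hermite functions, up to a Gaussian unitary. A state in $\cS_2$
that dominates a positive multiple of a full state is full.

\begin{theorem}[Quantum Brenier theorem]\label{thm:Brenier}
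Let $\sigma$ be regular and $\tau\in\{\pm1\}$. For every full state $\rho$, the
optimal coupling in $\Gamma_\tau(\rho,\sigma)$ is unique and is a Monge
coupling. The function $\QW_{2,\tau}^2(\,\cdot\,,\sigma)$ is strictly convex on
the set of full states.
\end{theorem}

The first assertion is false if the target is only assumed to be faithful; see
Remark~\ref{rem:full}.

\paragraph{Proof strategy.}
Write $\Phi_\pi(X)=V^*(X\otimes\I)V$ with an isometry $V$. The coupling is Monge
exactly when $\Ran V$ is invariant under $\cB(\cH)\otimes\I$. Formally, an
optimal coupling is a ground state of
$A\otimes\I+\I\otimes B-\sum_jR_j\otimes R_j^{(\tau)}$, where $A$ and $B$ are
Kantorovich potentials. Testing the ground-state equation on the vectors in (P3)
shows that $A-y\cdot R$ maps many vectors of $\Ran V$ nearly into $\Ran V$.

Since $A$ is unbounded and we know very little about it, this does not yet give
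invariance. The main step, Lemma~\ref{lem:resolvent}, proves that $\Ran V$
reduces the \emph{resolvent} of $A-y\cdot R$. It resembles a limit-point
argument for a Jacobi matrix. The sign of the boundary term is controlled by the
positivity of a shifted form of $B$, and the length of the probe lets us cut at
a place where the rest of that term is small. Comparing different values of $y$
then shows that $\Ran V$ reduces each $R_j$.

\subsection{Faithfulness is not sufficient}

Regular states have very large gaps in their spectra, so no Gaussian state is
regular. Theorem~\ref{thm:AC} therefore complements \cite[Thm.~2.6]{GL} and does
not contain it. We do not claim that regularity is necessary. However, the
natural common generalization of the two theorems is false.

\begin{theorem}[Nonuniqueness for faithful inputs]\label{thm:counter}
Let $m\geq2$.
\begin{enumerate}[label=\textup{(\roman*)}]
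\item For $\tau=+1$, there is a faithful state $\sigma$ such that the inputs
$\sigma_1=\cdots=\sigma_N=\sigma$ have a disc of barycenters, for every $N\geq1$
and all weights.
\item For $\tau=-1$, let $\sigma_1=e^{-\beta H}/\Tr e^{-\beta H}$ with
$0<\beta<\infty$. For every sufficiently small $\alpha_1>0$ there is a state
$\sigma_2$ such that $(\sigma_1,\sigma_2)$, with weights
$(\alpha_1,1-\alpha_1)$, has a segment of barycenters.
\end{enumerate}
All these inputs have finite moments of every order.
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Compactness and duality}

We use the following known facts. Here $U\oplus U':=U\otimes\I+\I\otimes U'$,
with $U'$ transposed when $\tau=-1$.

\begin{enumerate}[label=\textup{(F\arabic*)}]
\item The expectation of a nonnegative self-adjoint operator is lower
semicontinuous in trace norm, and the sets $\{\rho:\Tr(H\rho)\leq c\}$ are
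trace-norm compact. A sequence of bipartite states whose marginals converge in
trace norm has a convergent subsequence; see \cite[Prop.~8]{DPT} and
\cite[App.~A]{GL}. Hence optimal couplings exist, and the convex function
$\QW_{2,\tau}^2$ is jointly lower semicontinuous in trace norm.
\item For inputs in $\cS_2$ a barycenter exists, and every barycenter satisfies
$\Tr(H\rho)\leq\frac83m+\frac{20}3\sum_s\alpha_s\Tr(H\sigma_s)$. The value
\eqref{eq:bar} is the supremum of $\sum_s\alpha_s\Tr(U_s'\sigma_s)$ over bounded
self-adjoint $U_s,U_s'$ with $\sum_s\alpha_sU_s=0$ and
$U_s\oplus U_s'\leq C^{(\tau)}$; see
\cite[Thm.~2.1, Cor.~2.3, Prop.~2.4]{GL}.
\item A tensor product of barycenters is a barycenter of the tensor products of
the inputs, with the same weights \cite[Sec.~5.6]{GL}.
\end{enumerate}

\subsection{Couplings as Hilbert--Schmidt operators}\label{subsec:HS}

Let $\cQ:=\Dom H^{1/2}$ and $\cK:=\ell_2$. Operators and forms on $\cH$ act on
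$\cH\otimes\cK$ through the first factor. Inner products are linear in the
second argument. We write $A[v,v']$ for the form of $A$, and $A[v]:=A[v,v]$.

A purification of a state on $\cH\otimes\cH^*$ is a Hilbert--Schmidt operator
$\Psi:\cH\to\cH\otimes\cK$. The two marginals are $\Tr_\cK\Psi\Psi^*$ and
$(\Psi^*\Psi)^\top$, and $X\otimes Y^\top$ acts as $\Psi\mapsto X\Psi Y$. For
$\tau=+1$ we identify the second copy of $\cH$ with $\cH^*$ through the Fock
basis. This replaces each input by its transpose, fixes the positions and
changes the sign of the momenta. It preserves regularity, because complex
conjugation commutes with $H$ and $\Z^{2m}$ is invariant under changes of sign.

In Section~\ref{sec:unique} we can therefore treat both formulations in the
following form. There are signs $\varepsilon_j$ such that, with
$S_j:=\varepsilon_jR_j$, a coupling of $\rho,\sigma\in\cS_2$ is represented by
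an operator $\Psi$ with
\[
\Tr_\cK\Psi\Psi^*=\rho,\qquad \Psi^*\Psi=\sigma,\qquad
\Tr\bigl(C^{(\tau)}\pi\bigr)=\sum_j\|R_j\Psi-\Psi S_j\|_2^2 .
\]
Both $H^{1/2}\Psi$ and $H^{1/2}\Psi^*$ are Hilbert--Schmidt. We say that such an
operator has finite energy, and $\Psi S_j$ means $(S_j\Psi^*)^*$. A regular
state has, for each $y$, probes that satisfy (P3) with $S_j$ in place of $R_j$.

If $\sigma$ is faithful, then $\Psi=V\sqrt\sigma$ with an isometry $V$, and
\eqref{eq:Phi} holds with $\Phi_\pi(X)=V^*XV$. Since
$\Phi_\pi(X^*X)-\Phi_\pi(X)^*\Phi_\pi(X)=V^*X^*(\I-VV^*)XV$,
\begin{equation}\label{eq:monge}
\pi\text{ is a Monge coupling}\iff
VV^*=\I_\cH\otimes p\ \text{ for a projection $p$ on }\cK .
\end{equation}

\section{Regular states: Monge maps and uniqueness}\label{sec:unique}

\subsection{Genericity}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\mathcal O(y,d)$ be the set of states in $\cS_2$, faithful or not, that
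have a probe of type $(y,d)$.

\emph{Each $\mathcal O(y,d)$ is open.}
Let $\sigma$ have a probe $(E_k)$, and let $\sigma'\to\sigma$. By (P1),
$\lambda_{(k+1)d+1}\leq t_k<c_k$, so each group of eigenvalues is isolated.
Hence the eigenvalues of $\sigma'$ converge to those of $\sigma$, and the
corresponding spectral projections $\Pi_k'$ converge in norm to $\Pi_k$. The
isometric polar factors $E_k'$ of $\Pi_k'E_k$ converge to $E_k$. The identities
\[
t_k=\|H^{1/2}\sqrt\sigma\,\Pi_{>k}\|_2^2,\qquad
R_j\sigma^{-1/2}E_k=(R_j\sqrt\sigma)\,\sigma^{-1}E_k
\]
show that all quantities in (P1)--(P3) converge. The inequalities are strict, so
they persist.

\emph{Each $\bigcup_{d\geq d_0}\mathcal O(y,d)$ is dense.}
Use the Fock basis of the displaced observables $R_j-y_j$. Let $F_0$ be the span
of the basis vectors with at most $n$ quanta, and let $d=\dim F_0$. Compress
$\sqrt\sigma$ to $F_0$, add a small multiple of the identity of $F_0$, square
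and normalize. In this way any $\sigma\in\cS_2$ is approximated by states
$\sigma_0$ with support $F_0$, with $n$ as large as we wish. Fix such a state,
and write $\sigma_0=X_0DX_0^*$ with $X_0:\C^d\to F_0$ unitary. Fix an integer
$L>\|D^{-1}\|$.

Let $X$ be spanned by $dL$ basis vectors whose numbers of quanta lie in
$\{n+2,n+4,\ldots\}$, and put $F=F_0\oplus X$. Since $R_j-y_j$ changes the
number of quanta by one,
\begin{equation}\label{eq:decoupled}
(R_j-y_j)X\perp F .
\end{equation}
Choose isometries $X_1,\ldots,X_L:\C^d\to X$ with orthogonal ranges, and let
$\epsilon_k:=\epsilon^{13^k}$. As $\epsilon\to0$, the subspace
\[
\sum_{k=1}^L\Ran\bigl(X_k+\epsilon_k^{1/2}X_0D^{-1/2}\bigr)\subset F
\]
converges to $X$. Hence there are unitaries $O_\epsilon\to\I$ on $F$ that map it
onto $X$. Set
\[
E_k:=O_\epsilon X_k\quad(0\leq k\leq L),\qquad
\sigma_\epsilon:=\Bigl(1+d\sum_{k=1}^L\epsilon_k\Bigr)^{-1}
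\Bigl(E_0DE_0^*+\sum_{k=1}^L\epsilon_kE_kE_k^*\Bigr).
\]
Then $\sigma_\epsilon\to\sigma_0$ within the fixed finite-dimensional space $F$.
The range of $\sigma_\epsilon^{-1/2}(E_0+E_k)$ lies in $X$, so the left side of
(P3) vanishes by \eqref{eq:decoupled}. Condition (P2) is clear. Condition (P1)
holds for small $\epsilon$, because $t_k=O(\epsilon_{k+1})$ for $k<L$ and
$t_L=0$.

\emph{Conclusion.}
A state $\sigma$ is faithful if and only if, for every Fock vector $f$ and every
$n$, there is a vector $g$ with $\|\sigma g-f\|<1/n$. These are countably many
open conditions. The normalizations of $(\sqrt\sigma+\delta e^{-H})^2$ show that
faithful states are dense. Baire's theorem gives the first assertion. The same
proof works in the complete metrizable space of states with all moments finite,
with the distances $\|H^k(\sqrt\sigma-\sqrt{\sigma'})\|_2$, $k\geq1$. That space
is dense in $\cS_2$, which gives the second assertion.
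\end{proof}

\subsection{Certificates of optimality}

Let $\Psi$ represent a coupling of $\rho,\sigma\in\cS_2$. Given bounded
self-adjoint operators $U_n,U_n'$, put $A_n:=\frac12(H-U_n)$ and
$B_n:=\frac12(H-U_n')$. On operators $\Xi$ of finite energy, define
\[
K_n[\Xi]:=\Tr\bigl(A_n\Tr_\cK\Xi\Xi^*\bigr)+\Tr\bigl(B_n\Xi^*\Xi\bigr)
-\sum_j\langle R_j\Xi,\Xi S_j\rangle .
\]
Thus $2K_n$ is the form of $C^{(\tau)}-U_n\oplus U_n'$.

\begin{definition}
The sequence $(U_n,U_n')$ is a \emph{certificate} for $\Psi$ if
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $K_n\geq0$ and $K_n[\Psi]\to0$;
\item $\Tr(U_n\rho)=0$;
\item $\sup_nA_n[v]<\infty$ for all $v$ in a subspace $\cD_0\subset\cQ$ that is
a core for every $R_j$.
\end{enumerate}
\end{definition}

Testing $K_n\geq0$ on operators of rank one gives, for unit vectors
$v,x\in\cQ$,
\begin{equation}\label{eq:young}
A_n[v]+B_n[x]\geq\sum_j\langle v,R_jv\rangle\langle x,S_jx\rangle .
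\end{equation}

\begin{lemma}\label{lem:bounds}
Assume \textup{(C1)} and \textup{(C2)}. Then $\Tr(A_n\rho)$ and $\Tr(B_n\sigma)$
are bounded sequences. Moreover, $\sup_nA_n[v]<\infty$ for $v\in\Ran\sqrt\rho$,
and $\sup_nB_n[x]<\infty$ for $x\in\Ran\sqrt\sigma$.
\end{lemma}

\begin{proof}
The first trace is constant by (C2), and the second is then bounded by (C1).
Averaging \eqref{eq:young} over an eigenbasis of $\rho$ shows that
\[
B_n':=B_n-\sum_j\Tr(\rho R_j)S_j+\Tr(A_n\rho)\geq0 .
\]
The positive operators $\sqrt\sigma B_n'\sqrt\sigma$ have bounded traces, hence
bounded norms. This proves the claim for $B_n$. The argument for $A_n$ is
symmetric.
\end{proof}

\begin{lemma}[Existence of certificates]\label{lem:certificate}
An optimal coupling of $\rho$ and $\sigma\in\cS_2$ has a certificate in each of
the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\rho$ is a barycenter of inputs in $\cS_2$, and $\sigma=\sigma_1$;
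\item $\rho$ is full.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a maximizing sequence $(U_{s,n},U_{s,n}')_s$ in (F2). Subtract the
constant $\Tr(U_{s,n}\rho)$ from $U_{s,n}$ and add it to $U_{s,n}'$. These
constants have weighted sum zero, so the constraints and the dual value are
unchanged. We may thus assume that $\Tr(U_{s,n}\rho)=0$. The numbers
$\QW_{2,\tau}^2(\rho,\sigma_s)-\Tr(U_{s,n}'\sigma_s)$ are then nonnegative, and
their weighted sum tends to zero. Hence each of them tends to zero. For $s=1$
this gives (C1) and (C2).

Testing the constraint on $\proj v\otimes\sigma_s$, for a unit vector
$v\in\cQ$, gives
\[
\langle v,U_{s,n}v\rangle\leq2H[v]+2\Tr(H\sigma_s)-\Tr(U_{s,n}'\sigma_s).
\]
The right side is bounded in $n$. Since
$\alpha_1U_{1,n}=-\sum_{s\geq2}\alpha_sU_{s,n}$, the sequence
$\langle v,U_{1,n}v\rangle$ is bounded below. So (C3) holds with $\cD_0=\cQ$.

(b) Extend $\QW_{2,\tau}^2$ by $+\infty$ to all pairs of self-adjoint
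trace-class operators. By (F1) it is convex and lower semicontinuous, so it is
the supremum of its continuous affine minorants. On pairs of states such a
minorant has the form $(\rho',\sigma')\mapsto\Tr(U\rho')+\Tr(U'\sigma')$, and we
can arrange that $\Tr(U\rho)=0$. Minorants whose values at $(\rho,\sigma)$
converge to $\QW_{2,\tau}^2(\rho,\sigma)$ satisfy (C1) and (C2).
Lemma~\ref{lem:bounds} gives (C3) with $\cD_0=\Ran\sqrt\rho$.
\end{proof}

Theorems~\ref{thm:AC} and~\ref{thm:Brenier} will follow from the next statement.

\begin{proposition}[Certified couplings are maps]\label{prop:main}
If $\sigma$ is regular, every coupling of $\rho\in\cS_2$ and $\sigma$ that has a
certificate is a Monge coupling.
\end{proposition}

In the next two subsections, $\sigma$ is regular and we fix $\Psi=V\sqrt\sigma$
together with a certificate.

\subsection{Limit potentials and the ground-state equation}

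For $y\in\R^{2m}$, the operator $A_n-y\cdot R$ is a bounded perturbation of a
displaced oscillator. It has form domain $\cQ$ and a lowest eigenvalue $e_n(y)$,
which is concave in $y$.

\begin{lemma}\label{lem:e}
For every $y\in\R^{2m}$, the sequence $e_n(y)$ is bounded.
\end{lemma}

\begin{proof}
Testing on $\rho$ gives an upper bound. The set $Y$ of points where $e_n$ is
bounded below is convex. By \eqref{eq:young} and Lemma~\ref{lem:bounds}, it
contains the mean vector $(\langle x,S_jx\rangle/\|x\|^2)_j$ of every nonzero
$x\in\Ran\sqrt\sigma$.

Take a probe of type $(y,d)$, a unit vector $\zeta\in\C^d$, and
$x=\sigma^{-1/2}(E_0+E_1)\zeta$. Then $x=\Pi x$ and $\|x\|\geq1$. By (P3), each
coordinate of the mean vector of $x$ is within $L^{-2}$ of that of $y$. As
$d\to\infty$ we have $L>1/\lambda_d\to\infty$. So the closure of $Y$ contains
$\Z^{2m}$, and convexity gives $Y=\R^{2m}$.
\end{proof}

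Fix $y\in\Z^{2m}$. Let $\xi_n\in\R^{2m}$ be the mean of $R$ in a ground state of
$A_n-y\cdot R$, and define
\[
A_{n,y}:=A_n-y\cdot R-e_n(y),\qquad
B_{n,y}:=B_n+e_n(y)-\xi_n\cdot(S-y).
\]
Clearly $A_{n,y}\geq0$. Inserting that ground state in \eqref{eq:young} shows
that $B_{n,y}\geq0$. Expanding the products shows that $K_n$ is unchanged by the
substitution
\begin{equation}\label{eq:shift}
(A_n,\,B_n,\,R,\,S)\longmapsto(A_{n,y},\,B_{n,y},\,R-\xi_n,\,S-y).
\end{equation}
Lemma~\ref{lem:e}, at $y$ and at its lattice neighbours, gives a constant $M_y$
independent of $n$ with
\begin{equation}\label{eq:coercive}
\pm R_j\leq A_{n,y}+M_y .
\end{equation}
In particular, $(\xi_n)$ is bounded. By Lemma~\ref{lem:bounds}, so are
$\Tr(A_{n,y}\rho)$ and $\Tr(B_{n,y}\sigma)$.

Let $\cD$ be the space of vectors $v\in\Dom(H^{1/2}\otimes\I_\cK)$ with
$\sup_nA_{n,y}[v]<\infty$. It does not depend on $y$. It contains $\Ran\Psi$. By
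(C3) it also contains $\cD_0\otimes_{\mathrm{alg}}\cK$, so it is a core for
every $R_j\otimes\I_\cK$. Take limits in $n$ along one fixed free ultrafilter,
and set
\[
\fa_y[v,v']:=\lim A_{n,y}[v,v']\quad(v,v'\in\cD),\qquad
\xi:=\lim\xi_n,\qquad
\Lambda:=\lim\sqrt\sigma\,B_{n,y}\sqrt\sigma .
\]
The last limit is in the weak operator topology, and $\Lambda$ is a bounded
nonnegative operator. Write
\[
\fr_j[v,v']:=\langle v,R_jv'\rangle,\qquad
\widetilde R_j:=R_j-\xi_j,\qquad \widetilde S_j:=S_j-y_j,
\]
and let $\widetilde\fr_j$ be the form of $\widetilde R_j$ on $\cD$. We have
\begin{equation}\label{eq:differences}
\fa_y=\fa_0-\sum_jy_j\fr_j+\text{const}\cdot\langle\,\cdot\,,\cdot\,\rangle .
\end{equation}
By \eqref{eq:coercive}, the forms $\fr_j$ are bounded for each of the norms
$\|v\|_y:=(\fa_y[v]+\|v\|^2)^{1/2}$. These norms are therefore equivalent to one
another.

Let $\widehat\cD$ be the completion of $\cD$ in any of them. All the forms
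extend to $\widehat\cD$ by continuity. The inclusion of $\cD$ extends to a
contraction $\iota:\widehat\cD\to\cH\otimes\cK$, which need not be injective.
The map $\Psi:\cH\to\widehat\cD$ is bounded, since
$A_{n,y}[\Psi x]\leq\|x\|^2\Tr(A_{n,y}\rho)$.

\begin{lemma}[Ground-state equation]\label{lem:EL}
For all $v\in\widehat\cD$ and $g\in\cH$,
\begin{equation}\label{eq:EL}
\fa_y[v,V\sigma g]+\langle V^*\iota v,\Lambda g\rangle
=\sum_j\widetilde\fr_j\bigl[v,\Psi\widetilde S_j\sqrt\sigma\,g\bigr].
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may take $v\in\cD$. Put $x=\sqrt\sigma g$ and
$\Xi=\ket v\!\bra x$. The sequence $K_n[\Xi]$ is bounded, so (C1) and the
Cauchy--Schwarz inequality give $K_n[\Xi,\Psi]\to0$. By \eqref{eq:shift},
\[
K_n[\Xi,\Psi]=A_{n,y}[v,\Psi x]+B_{n,y}[\Psi^*v,x]
-\sum_j\bigl\langle v,(R_j-\xi_{n,j})\Psi\widetilde S_jx\bigr\rangle .
\]
Since $\Psi x=V\sigma g$ and $\Psi^*v=\sqrt\sigma\,V^*v$, the limit is
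\eqref{eq:EL}.
\end{proof}

\subsection{Invariance under resolvents}

We keep $y$ fixed and consider probes of type $(y,d)$. The constants implicit in
$\lesssim$ may depend on $\Psi$, on the certificate and on $y$, but not on the
probe. We use repeatedly that $\widetilde R_j\Psi$ and
$\widetilde S_j\sqrt\sigma$ are Hilbert--Schmidt, and that
\begin{equation}\label{eq:scales}
c_0^{-1}<L\leq c_L^{-1},\qquad c_k\leq t_{k-1}<c_{k-1}^{12}\quad(1\leq k\leq L).
\end{equation}

\begin{lemma}[The potentials on a probe]\label{lem:local}
One has
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Tr(\Pi_{>k}\Lambda)\lesssim c_k^6$ for $0\leq k\leq L$;
\item $\|\Psi\Pi_{>L}x\|_y\lesssim c_L^3\|x\|$ for $x\in\cH$;
\item $\Tr(\Pi_k\Lambda)\lesssim Lc_k$ for $1\leq k\leq L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi'$ be a spectral projection of $\sigma$, and let $(\varphi_i)$ be an
orthonormal basis of its range made of eigenvectors of $\sigma$. Apply
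\eqref{eq:EL} with $g=\varphi_i$ and $v=V\varphi_i\in\Ran\Psi$, and sum over
$i$:
\begin{equation}\label{eq:trace}
\sum_i\fa_y[\Psi\varphi_i]+\Tr(\Pi'\Lambda)
=\sum_j\Tr\Bigl(\Pi'V^*(\widetilde R_j\Psi)(\widetilde S_j\sqrt\sigma)\Pi'\Bigr).
\end{equation}
Both terms on the left are nonnegative. For $\Pi'=\Pi_{>k}$, the right side is
\[
\lesssim\sum_j\|\widetilde S_j\sqrt\sigma\,\Pi_{>k}\|_2\lesssim t_k^{1/2}\leq c_k^6 .
\]
This proves (a). For $k=L$ it also gives
$\sum_i\|\Psi\varphi_i\|_y^2\lesssim c_L^6$. Since $\Psi:\cH\to\widehat\cD$ is
bounded, (b) follows.

For (c), take $\Pi'=\Pi_k$ and insert $\I=\Pi+\Pi_{>L}$ between the two
bracketed factors in \eqref{eq:trace}. By (P2), (P3) and \eqref{eq:scales}, the
term with $\Pi$ is at most a constant times
\[
\|\Pi\widetilde S_j\sqrt\sigma E_k\|_2
\leq2c_k\|\Pi\widetilde S_j\sigma^{-1/2}E_k\|_2
\leq2c_k\bigl(1+\|\widetilde S_j\sigma^{-1/2}E_0\|_2\bigr)
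\lesssim c_k/c_0\leq Lc_k .
\]
In the term with $\Pi_{>L}$, move $\widetilde R_j$ onto
$VE_k=\Psi\sigma^{-1/2}E_k$. That term is then at most
\[
\|\widetilde R_jVE_k\|_2\,\|\Psi\Pi_{>L}\|\,\|\widetilde S_j\sqrt\sigma\|_2
\lesssim c_k^{-1/2}t_L^{1/2}\leq c_k .\qedhere
\]
\end{proof}

\begin{lemma}[Resolvent invariance]\label{lem:resolvent}
Let $w\in\cH\otimes\cK$ satisfy $V^*w=0$. Let $\chi\in\widehat\cD$ be the
solution of
\begin{equation}\label{eq:chi}
\fa_y[\chi,v]+\langle\iota\chi,\iota v\rangle=\langle w,\iota v\rangle,
\qquad v\in\widehat\cD .
\end{equation}
Then $V^*\iota\chi=0$.
\end{lemma}

\begin{proof}
We may assume that $\|w\|\leq1$. Then $\|\chi\|_y\leq1$, and $z:=V^*\iota\chi$
has norm at most one. Take a probe of type $(y,d)$, and set
\[
z_i:=E_i^*z\in\C^d,\qquad\eta:=\|\Pi_{>0}z\| .
\]

\emph{Step 1: a test vector.}
Since $\sum_{i=1}^L|z_i|^2\leq\eta^2$, there is $k\in\{1,\ldots,L\}$ with
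$|z_k|\leq\eta L^{-1/2}$. Put $\zeta:=z_0-\sum_{1\leq i<k}z_i$ and
$\Pi_{<k}:=\sum_{i<k}\Pi_i$, and define
\begin{equation}\label{eq:u}
u:=\sum_{1\leq i<k}(E_0+E_i)z_i+(E_0+E_k)\zeta=\Pi_{<k}z+E_k\zeta .
\end{equation}
We have $|\zeta|\leq\sum_{0\leq i<k}|z_i|\leq L^{1/2}$. The second expression
for $u$ gives
\begin{equation}\label{eq:lower}
\|u\|\leq2L^{1/2},\qquad
\Real\langle z,u\rangle\geq\|\Pi_0z\|^2-|z_k||\zeta|\geq\|z\|^2-\eta^2-\eta .
\end{equation}
Let $x:=\sigma^{-1/2}u$ and $g:=\sigma^{-1}u$. The first expression for $u$ and
(P3) give
\begin{equation}\label{eq:small}
\|\Pi\widetilde S_jx\|\leq2L^{-3/2}.
\end{equation}

\emph{Step 2: the energy inequality.}
The vector $Vu=\Psi x$ belongs to $\cD$ and is orthogonal to $w$. So
\eqref{eq:chi} gives $\fa_y[\chi,Vu]=-\langle z,u\rangle$. Equation
\eqref{eq:EL} with $v=\chi-Vu$ now reads
\[
\langle z,u\rangle+\fa_y[Vu]=\langle z-u,\Lambda g\rangle-\mathcal E,
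\qquad
\mathcal E:=\sum_j\widetilde\fr_j\bigl[\chi-Vu,\Psi\widetilde S_jx\bigr].
\]
Put $r:=z-u+c_kg$. Because $\Lambda\geq0$,
\[
\Real\langle z-u,\Lambda g\rangle
=\Real\langle r,\Lambda g\rangle-c_k\langle g,\Lambda g\rangle
\leq\frac{\langle r,\Lambda r\rangle}{4c_k}.
\]
Because $\fa_y\geq0$, we conclude that
\begin{equation}\label{eq:upper}
\Real\langle z,u\rangle\leq\frac{\langle r,\Lambda r\rangle}{4c_k}+|\mathcal E| .
\end{equation}

\emph{Step 3: the boundary term.}
By \eqref{eq:u}, $r=r_1+r_2+r_3$ with
\[
r_1=c_k\sigma^{-1}\Pi_{<k}z,\qquad
r_2=E_kz_k+(c_k\sigma^{-1}-\I)E_k\zeta,\qquad
r_3=\Pi_{>k}z .
\]
Since $\Lambda$ is bounded, \eqref{eq:scales} gives
$\langle r_1,\Lambda r_1\rangle\lesssim c_k^2c_{k-1}^{-2}\leq c_kc_0^{10}$. The
vector $r_2$ lies in $\Ran\Pi_k$, and (P2) gives
$\|r_2\|\leq L^{-1/2}(\eta+L^{-1})$. So Lemma~\ref{lem:local}(c) gives
$\langle r_2,\Lambda r_2\rangle\lesssim c_k(\eta+L^{-1})^2$. Finally,
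Lemma~\ref{lem:local}(a) gives $\langle r_3,\Lambda r_3\rangle\lesssim c_k^6$.
Since $L^{-1}<c_0$, these bounds combine to
\begin{equation}\label{eq:boundary}
c_k^{-1}\langle r,\Lambda r\rangle\lesssim\eta^2+c_0 .
\end{equation}

\emph{Step 4: the error term.}
Split $\widetilde S_jx$ according to $\I=\Pi+\Pi_{>L}$. For the first part, use
that $\widetilde R_j\Psi$ is bounded. By \eqref{eq:lower} and \eqref{eq:small},
\[
\bigl|\widetilde\fr_j[\chi-Vu,\Psi\Pi\widetilde S_jx]\bigr|
=\bigl|\langle\iota\chi-Vu,\widetilde R_j\Psi\,\Pi\widetilde S_jx\rangle\bigr|
\lesssim L^{1/2}L^{-3/2}<c_0 .
\]
For the second part, use that $\widetilde\fr_j$ is bounded on $\widehat\cD$. We
have
\[
\|\chi-Vu\|_y\lesssim1+\|x\|\lesssim L^{1/2}c_L^{-1/2},\qquad
\|\widetilde S_jx\|\lesssim\|g\|\lesssim L^{1/2}c_L^{-1}.
\]
By Lemma~\ref{lem:local}(b) and \eqref{eq:scales},
\[
\bigl|\widetilde\fr_j[\chi-Vu,\Psi\Pi_{>L}\widetilde S_jx]\bigr|
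\lesssim Lc_L^{3/2}\leq c_L^{1/2}.
\]
Hence $|\mathcal E|\lesssim c_0^{1/2}$.

Together with \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:boundary}, this
gives $\|z\|^2\lesssim\eta+c_0^{1/2}$. Let $d\to\infty$. Then
$c_0=\lambda_d\to0$, and $\eta\to0$ because $\sigma$ is faithful. Thus $z=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We first pass to the regular parts of the forms $\fa_y$, in the sense of
Simon~\cite{Sim}. By continuity,
\begin{equation}\label{eq:r}
\fr_j[\chi,v]=\langle\iota\chi,R_jv\rangle,\qquad\chi\in\widehat\cD,\ v\in\cD .
\end{equation}
So $\fr_j[\chi,\,\cdot\,]=0$ for $\chi\in\ker\iota$. By \eqref{eq:differences},
the orthogonal complement $\cF$ of $\ker\iota$ in $\widehat\cD$ is therefore the
same for all the norms $\|\cdot\|_y$.

The map $\iota$ identifies $\cF$ with a subspace of $\cH\otimes\cK$ that
contains $\cD$. On this common domain, each $\fa_y$ is a closed nonnegative
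form. Let $\mathsf A_y$ be its self-adjoint operator. The solution $\chi$ of
\eqref{eq:chi} lies in $\cF$, and $\iota\chi=(\mathsf A_y+1)^{-1}w$.

Let $W:=VV^*$. By Lemma~\ref{lem:resolvent}, the bounded self-adjoint operator
$(\mathsf A_y+1)^{-1}$ leaves $\ker W$ invariant, so it commutes with $W$. Hence
$W\cF\subset\cF$, and $\fa_y[Wv,v']=\fa_y[v,Wv']$ for $v,v'\in\cF$. This holds
for every $y\in\Z^{2m}$. By \eqref{eq:differences}, the same identity holds for
each $\fr_j$. Since $\fr_j$ ignores components in $\ker\iota$, equation
\eqref{eq:r} turns it into
\[
\langle Wv,R_jv'\rangle=\langle R_jv,Wv'\rangle,\qquad v,v'\in\cD .
\]
As $\cD$ is a core for $R_j\otimes\I_\cK$, the projection $W$ commutes with
every $e^{itR_j}\otimes\I_\cK$. The unitaries $e^{itR_j}$ act irreducibly on
$\cH$. So $W=\I_\cH\otimes p$, and \eqref{eq:monge} applies.
\end{proof}

\subsection{From Monge maps to uniqueness and stability}

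We first record that Monge couplings are extreme.

\begin{lemma}\label{lem:extreme}
Let $\pi$ and $\pi'$ have the same faithful second marginal. If
$\frac12(\pi+\pi')$ is a Monge coupling, then $\pi=\pi'$.
\end{lemma}

\begin{proof}
For a unitary $X$, the contractions $\Phi_\pi(X)$ and $\Phi_{\pi'}(X)$ have a
unitary average, so they are equal. The unitaries span $\cB(\cH)$. Hence
$\Phi_\pi=\Phi_{\pi'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AC}]
By Lemma~\ref{lem:certificate}(a) and Proposition~\ref{prop:main}, every optimal
coupling of a barycenter with $\sigma_1$ is a Monge coupling. Let $\rho,\rho'$
be barycenters, with optimal couplings $(\pi_s)_s$ and $(\pi_s')_s$. The
couplings $\frac12(\pi_s+\pi_s')$ have a common first marginal and achieve the
value \eqref{eq:bar}. So that marginal is a barycenter, and
$\frac12(\pi_1+\pi_1')$ is optimal for it. Lemma~\ref{lem:extreme} gives
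$\pi_1=\pi_1'$, and hence $\rho=\rho'$. This proves (i) and (iii).

If $\overline\rho v=0$, then $v\otimes\cK$ is orthogonal to
$\overline{\Ran\Psi}=\cH\otimes\Ran p$. Since $p\neq0$, we get $v=0$. This
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Brenier}]
By Lemma~\ref{lem:certificate}(b) and Proposition~\ref{prop:main}, every optimal
coupling is a Monge coupling. Lemma~\ref{lem:extreme} then gives uniqueness.
Suppose that $\QW_{2,\tau}^2(\,\cdot\,,\sigma)$ is affine between two full
states. Their midpoint is full, and the average of their optimal couplings is
optimal for it. By Lemma~\ref{lem:extreme}, the two states coincide.
\end{proof}

\begin{remark}[The condition on the target]\label{rem:full}
Let $\rho\in\cS_2$ be faithful and commute with $X=\operatorname{sgn}Q_1$. If
$\Psi$ represents a coupling of $\rho$ and $\sigma$, then so does $X\Psi$. Both
have finite energy, so $R_jX\Psi=XR_j\Psi$ and their costs are equal. A unique
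optimal coupling would satisfy $\Phi_\pi(XYX)=\Phi_\pi(Y)$ for all $Y$. This is
impossible for a Monge coupling, for which $\Phi_\pi$ is injective.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:stability}]
We claim that, for $\rho\in\cS_2$ and $\sigma^n\to\sigma$ in $\cS_2$,
\begin{equation}\label{eq:usc}
\limsup_n\QW_{2,\tau}^2(\rho,\sigma^n)\leq\QW_{2,\tau}^2(\rho,\sigma).
\end{equation}
Represent an optimal coupling $\pi$ by $\Psi=V\sqrt\sigma$. After enlarging
$\cK$, we may take $V$ to be an isometry. The states
$\rho^n:=\Tr_\cK V\sigma^nV^*$ converge to $\rho$ in trace norm. We correct this
marginal by a device from~\cite{DR}. The operator $\omega_n:=\rho+|\rho^n-\rho|$
dominates $\rho$ and $\rho^n$. So there is a contraction $G_n$ with
$G_n\sqrt{\omega_n}=\sqrt\rho$, and $G_n\rho^nG_n^*\leq\rho$. Moreover,
\[
\|(G_n-\I)\Psi\|_2=\|(G_n-\I)\sqrt\rho\|_2\leq\|\sqrt{\omega_n}-\sqrt\rho\|_2\to0 .
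\]
Thus $G_nV\sqrt{\sigma^n}\to\Psi$, and its marginals are dominated by $\rho$ and
$\sigma^n$. Add the tensor product of the two deficits, divided by their common
trace if that is nonzero. This gives couplings
$\pi_n\in\Gamma_\tau(\rho,\sigma^n)$ with $\pi_n\to\pi$. Their marginal energies
converge. Applying (F1) to the nonnegative operator
$2(H\oplus H)-C^{(\tau)}$ yields \eqref{eq:usc}.

By (F1) and (F2), the barycenters $\rho_n$ lie in a compact set. Lower
semicontinuity, together with \eqref{eq:usc} for $\rho=\overline\rho$, shows
that every limit point is a barycenter of $(\sigma_s)_s$. By
Theorem~\ref{thm:AC}, it equals $\overline\rho$.
\end{proof}

\section{Nonuniqueness for faithful inputs}\label{sec:counter}

By (F3), it suffices to prove Theorem~\ref{thm:counter} for $m=2$; additional
modes can be put in a thermal state. In this section we identify both factors
with the two-mode Fock space $\cH=\bigoplus_n\cH_n$, where
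$\cH_n=\operatorname{Sym}^n\C^2$. Let $a_i$ and $b_i$ be the annihilation
operators on the first and second factor, and let $\sN_a,\sN_b$ be the number
operators. Then
\[
C^{(\tau)}=2(\sN_a+\sN_b+2-G),\qquad
G=\begin{cases}
T+T^*,\quad T:=a_1^*b_1+a_2^*b_2,&\tau=+1,\\
Z+Z^*,\quad Z:=a_1b_1+a_2b_2,&\tau=-1.
\end{cases}
\]
The inputs used for $\tau=-1$ are real in the Fock basis, so transposition does
not affect them.

We verify optimality by weak duality. Let $\pi_s$ be couplings of
$\rho\in\cS_2$ with the inputs $\sigma_s$. Suppose that there are Hermitian
forms $A_s$ and $B_s$, bounded by multiples of $H$, such that
\begin{equation}\label{eq:weak}
\begin{gathered}
\sum_s\alpha_sA_s=\sN_a,\qquad
K_s:=A_s\oplus B_s-G\geq0\ \text{ on }\cH\otimes\operatorname{supp}\sigma_s,\\
\Tr(K_s\pi_s)=0 .
\end{gathered}
\end{equation}
For any competing family $(\pi_s')$ with a common first marginal in $\cS_2$, the
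weighted cost is $2\sum_s\alpha_s\Tr(K_s\pi_s')$ plus a constant that depends
only on the inputs. Hence $\rho$ is a barycenter.

\subsection{A single faithful input in the quantum-state formulation}

We look for two ground states whose relative phase is visible in the first
marginal and invisible in the second. The next lemma, proved in
Appendix~\ref{app:seed}, provides them. Let $\psi_0$ be the vacuum of
$\cH\otimes\cH$.

\begin{lemma}\label{lem:seed}
There is a self-adjoint operator $B$ that commutes with $\sN_b$, satisfies
$2\sN_b-M\leq B\leq M\sN_b$ for some constant $M$, and has the following
properties. The operator $K=\sN_a+B-T-T^*$ is nonnegative. Its kernel contains
$\psi_0$ and a unit vector $\psi_1$ with $18$ quanta in total. The component of
$\psi_1$ in $\cH_0\otimes\cH_{18}$ is zero, and its component in
$\cH_{18}\otimes\cH_0$ is not.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counter}\textup{(i)}]
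We enlarge the kernel by lowering $B$ in steps of rank one. At every stage, $K$
will be nonnegative and will commute with $\sN_a+\sN_b$. It will have compact
resolvent, because $\sN_a+2\sN_b-T-T^*$ dominates a positive multiple of
$\sN_a+\sN_b$. Testing $K$ on vectors $\ket0\otimes x$ shows that $B\geq0$ at
every stage.

Let $F$ be the smallest subspace with $\ker K\subset\cH\otimes F$. It is
finite-dimensional and invariant under $\sN_b$. Take the least $k$ with
$\cH_k\not\subset F$, and a unit vector $v\in\cH_k$ orthogonal to $F$. The
operator $\I\otimes\proj v$ vanishes on $\ker K$. On $(\ker K)^\perp$, the
lowest eigenvalue of $K-t\,\I\otimes\proj v$ is continuous in $t$, positive at
$t=0$ and negative for large $t$. Replace $B$ by $B-t\proj v$, for the value of
$t$ at which it vanishes. The new kernel contains the old one, and also a vector
that $\I\otimes\proj v$ does not annihilate. So $F\cap\cH_k$ grows strictly.

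Iterate this step. Each $\cH_k$ is contained in $F$ after finitely many steps,
and $B|_{\cH_k}$ does not change afterwards. In the limit we obtain
$0\leq B\leq M\sN_b$ with $K\geq0$. We also obtain an orthonormal sequence
$\psi_0,\psi_1,\psi_2,\ldots$ in $\ker K$, each with a definite number of
quanta, whose second marginals have supports that span $\cH$.

Choose probabilities $p_i>0$ that decrease so fast that
$\sum_ip_i\proj{\psi_i}$ has all moments finite. For $|\zeta|^2\leq p_0p_1$,
consider the states
\[
\pi_\zeta:=\sum_ip_i\proj{\psi_i}
+\zeta\ket{\psi_1}\!\bra{\psi_0}+\overline\zeta\,\ket{\psi_0}\!\bra{\psi_1}.
\]
By Lemma~\ref{lem:seed}, the partial trace of $\ket{\psi_1}\!\bra{\psi_0}$ over
the first factor is zero. So all $\pi_\zeta$ have the same faithful second
marginal $\sigma$. The partial trace over the second factor is a nonzero map
$\cH_0\to\cH_{18}$, so the first marginals are distinct. By \eqref{eq:weak} with
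$A_s=\sN_a$ and $B_s=B$, each of them is a barycenter.
\end{proof}

\subsection{A thermal input in the quantum-channel formulation}

Write $\sigma_1=(1-q^2)^2q^{2\sN_b}$ with $0<q<1$. The mass of $\sigma_1$ on
$\cH_j$ is $\gamma_j^2$, where $\gamma_j:=(1-q^2)\sqrt{j+1}\,q^j$.

\paragraph{A family of couplings.}
The operator $Z$ is the product of the row $(a_1,a_2)$ and the column
$(b_1,b_2)^\top$. Hence
\begin{equation}\label{eq:Z}
\|Z\xi\|\leq\sqrt{j(n+1)}\,\|\xi\|,\qquad\xi\in\cH_n\otimes\cH_j .
\end{equation}
Since $[Z,Z^*]=\sN_a+\sN_b+2$, a positive multiple $V_{k,j}$ of the map
$v\mapsto(Z^*)^j(v\otimes\ket0)$ is an isometry
$\cH_k\to\cH_{k+j}\otimes\cH_j$, and
$ZV_{k,j}=\sqrt{j(k+j+1)}\,V_{k,j-1}$. So \eqref{eq:Z} is an equality on the
range of $V_{k,j}$.

The marginals of $V_{k,j}$ are the optimal cloning map and a
measure-and-prepare map~\cite{Wer,Chi}. We recall the computation. For an
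operator $X$ on $\cH_n$ and a unit vector $\omega\in\C^2$, put
$f_X(\omega):=(n+1)\langle\omega^{\otimes n},X\omega^{\otimes n}\rangle$. This
function determines $X$, and its mean over the sphere is $\Tr X$. If
$\mathsf P$ denotes the projection onto symmetric tensors, then $V_{k,j}v$ is a
fixed multiple of
$\sum_{|\mathbf n|=j}\mathsf P(v\otimes\ket{\mathbf n})\otimes\ket{\mathbf n}$.
The first marginal of $V_{k,j}XV_{k,j}^*$ is thus proportional to
$\mathsf P(X\otimes\I)\mathsf P$, and it has the same function $f$ as $X$. Since
$\mathsf P$ is proportional to $\int\proj{\omega^{\otimes(k+j)}}\,d\omega$, the
second marginal is $\int f_X(\omega)\proj{\overline\omega^{\otimes j}}\,d\omega$.

For $n\geq2$ and $|t|\leq1$, let $X_n(t)$ be the operator on $\cH_n$ with
function $1+2t\Real(\omega_1^2\overline\omega_2^{\,2})$. The operator
\[
X_2(t)=\tfrac13\bigl(\I+t\ket{2,0}\!\bra{0,2}+t\ket{0,2}\!\bra{2,0}\bigr)
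\]
is a state, and by the previous paragraph so is every $X_n(t)$. For $k\geq2$ and
a real unit sequence $\nu=(\nu_j)_{j\geq0}$, define
\[
\pi_k(\nu,t):=\Bigl(\sum_j\nu_jV_{k,j}\Bigr)X_k(t)\Bigl(\sum_j\nu_jV_{k,j}\Bigr)^* .
\]
Its marginals are $\sum_j\nu_j^2X_{k+j}(t)$ and $\sum_j\nu_j^2Y_j(t)$, where
\[
Y_j(t):=\int\bigl(1+2t\Real(\omega_1^2\overline\omega_2^{\,2})\bigr)
\proj{\overline\omega^{\otimes j}}\,d\omega .
\]
The state $Y_j(t)$ is affine in $t$ and does not depend on $k$. It is maximally
mixed on $\cH_j$ for $t=0$. For $j\leq1$ it does not depend on $t$, as one sees
by averaging over the phase of $\omega_1$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}\textup{(ii)}]
\emph{The thermal input.}
The state $\pi_{1,t}:=\frac12\pi_2(\gamma,t)+\frac12\pi_3(\gamma,-t)$ has second
marginal $\sigma_1$ for every $t\in[-1,1]$. Its first marginal is
\[
\rho_t=\frac12\sum_j\gamma_j^2\bigl(X_{j+2}(t)+X_{j+3}(-t)\bigr).
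\]
These states are distinct, as their restrictions to $\cH_2$ show. We prove that
all of them are barycenters.

Decompose a vector as $\xi=\sum\xi_{n,j}$ with $\xi_{n,j}\in\cH_n\otimes\cH_j$.
Combine \eqref{eq:Z} with
\[
2\|\xi_{n,j}\|\|\xi_{n-1,j-1}\|
\leq\frac{\gamma_{j-1}}{\gamma_j}\|\xi_{n,j}\|^2
+\frac{\gamma_j}{\gamma_{j-1}}\|\xi_{n-1,j-1}\|^2 .
\]
This gives $Z+Z^*\leq\Theta(\sN_a,\sN_b)$, where
\[
\Theta(n,j):=\frac{j}{q\sqrt{j+1}}\sqrt{n+1}+q\sqrt{j+2}\,\sqrt{n+2}.
\]
The two sides have the same expectation in every state $\pi_k(\gamma,t)$.

The difference $\Theta(n+1,j)-\Theta(n,j)$ increases with $j$. Define
$A_1(0):=0$, and let $A_1(n+1)-A_1(n)$ be the value of this difference at
$j=\max(n-2,0)$. For each $j$, the function $n\mapsto A_1(n)-\Theta(n,j)$ is
then minimal at both $n=j+2$ and $n=j+3$. Call its minimum $-B_1(j)$. It follows
that
\[
K_1:=A_1(\sN_a)+B_1(\sN_b)-G\geq0,\qquad\Tr(K_1\pi_{1,t})=0 .
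\]
From the formula for $\Theta$, with $\kappa:=\frac12(q+q^{-1})$,
\begin{equation}\label{eq:phi}
A_1(n)=\kappa n+\phi(n),\qquad\sup_n\,(n+1)\,|\phi(n+1)-\phi(n)|<\infty .
\end{equation}
In particular, $A_1$ and $B_1$ grow at most linearly.

\emph{The second input.}
The first condition in \eqref{eq:weak} forces $A_2=\lambda A(\sN_a)$, where
\[
A(n):=n-\mu\phi(n),\qquad
\lambda:=\frac{1-\alpha_1\kappa}{1-\alpha_1},\qquad
\mu:=\frac{\alpha_1}{1-\alpha_1\kappa}.
\]
For small $\alpha_1$ we have $\lambda>0$, and $\mu>0$ is small. Put
\[
w:=\frac{q^2}{1+q^2},\qquad
\nu:=(\sqrt{1-w},\sqrt w,0,\ldots),\qquad
g_h^2:=\frac{h+2}{w(1-w)}.
\]
Lemma~\ref{lem:JC} provides, for small $\mu$ and every $h\geq2$, an operator
$B^{(h)}$ on $\cH_0\oplus\cH_1$ of norm $O(h)$ such that
\begin{equation}\label{eq:JC}
A(\sN_a)+B^{(h)}-g_h(Z+Z^*)\geq0\quad\text{as a form on }
\cH\otimes(\cH_0\oplus\cH_1),
\end{equation}
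with zero expectation in $\pi_h(\nu,t)$.

We place these blocks side by side in $\cH$. Choose an integer $M\geq2$ with
$M\geq\lambda^2/(w(1-w))$. Put $n_h:=M(h+2)$, and define $\vartheta_h$ by
$\sqrt{n_h+1}\cos\vartheta_h=\lambda g_h$. Let $J_h:\cH_0\oplus\cH_1\to\cH$ be
the isometry given by
\begin{align*}
J_h\ket{0,0}&=\ket{n_h,n_h},\\
J_h\ket{1,0}&=\cos\vartheta_h\ket{n_h+1,n_h}+\sin\vartheta_h\ket{n_h+3,n_h},\\
J_h\ket{0,1}&=\cos\vartheta_h\ket{n_h,n_h+1}+\sin\vartheta_h\ket{n_h,n_h+3}.
\end{align*}
The ranges are mutually orthogonal. A direct check, which uses
$|n_h-n_{h'}|\neq1$, gives $J_{h'}^*b_iJ_h=\delta_{hh'}\lambda g_hb_i$ on
$\cH_0\oplus\cH_1$. Put $B_2:=\lambda\sum_hJ_hB^{(h)}J_h^*$. The form
$K_2=A_2\oplus B_2-G$ on $\cH\otimes\bigoplus_h\Ran J_h$ is then $\lambda$ times
the direct sum of the forms \eqref{eq:JC}.

Define $x_{-1}:=0$ and $(1-w)x_j+wx_{j-1}:=\gamma_j^2$. Since $w/(1-w)=q^2$ and
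$\gamma_j^2>q^2\gamma_{j-1}^2$, induction gives $0<x_j\leq\gamma_j^2/(1-w)$. Set
\[
\pi_{2,t}:=\frac12\sum_{j\geq0}x_j\Bigl(J_{j+2}\,\pi_{j+2}(\nu,t)\,J_{j+2}^*
+J_{j+3}\,\pi_{j+3}(\nu,-t)\,J_{j+3}^*\Bigr),
\]
with $J_h$ acting on the second factor. By the recursion, the first marginal of
$\pi_{2,t}$ is $\rho_t$. Its second marginal $\sigma_2$ involves only $Y_0$ and
$Y_1$, so it does not depend on $t$. All moments of $\sigma_2$ are finite,
because $x_j$ decays exponentially. Finally, $\Tr(K_2\pi_{2,t})=0$. So
\eqref{eq:weak} holds, and every $\rho_t$ is a barycenter of
$(\sigma_1,\sigma_2)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

\paragraph{A finite model.}
Let $\mathsf s_1,\mathsf s_2,\mathsf s_3$ be the Pauli matrices, and put
$\mathsf J_\alpha:=\frac12\sum_{i,l}(\mathsf s_\alpha)_{il}b_i^*b_l$. Then
\[
b_l^*b_i=\tfrac12\delta_{il}\sN_b+\sum_\alpha(\mathsf s_\alpha)_{il}\mathsf J_\alpha .
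\]
The space $\cH_{16}$ carries spin $8$, so $\sum_\alpha\mathsf J_\alpha^2=72$ on
it. The unit vector
\[
h:=\tfrac14\bigl(\sqrt3\,\ket{16,0}+\sqrt{10}\,\ket{8,8}+\sqrt3\,\ket{0,16}\bigr)
\]
has $\|\mathsf J_3h\|^2=24$, and the $\mathsf J_3$-eigenvalues of its components
differ by at least $8$. Hence $\langle h,\mathsf J_\alpha h\rangle=0$ and
$\langle\mathsf J_\alpha h,\mathsf J_{\alpha'}h\rangle=24\,\delta_{\alpha\alpha'}$.
(Thus $h$ is anticoherent in the sense of~\cite{Zim}.) The vectors
\[
f_l:=\tfrac13b_l^*h\in\cH_{17}\quad(l=1,2),\qquad
g_\alpha:=24^{-1/2}\mathsf J_\alpha h\in\cH_{16}\quad(\alpha=1,2,3)
\]
are orthonormal and orthogonal to $h$. They satisfy
\begin{equation}\label{eq:bf}
b_if_l=3\delta_{il}h+\sqrt{8/3}\,\sum_\alpha(\mathsf s_\alpha)_{il}\,g_\alpha .
\end{equation}

Let $F$ be the span of $\ket{0,0}$, the $g_\alpha$ and the $f_l$. Let $B^0$ act
as $0$, $2$ and $3$ on these vectors respectively, and as zero on $F^\perp$. Let
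$K_F$ be the compression of $\sN_a+B^0-T-T^*$ to $\cH\otimes F$. It equals
$\sN_a$ on $\cH\otimes\cH_0$, and $2$ on
$\cH_0\otimes\operatorname{span}(g_\alpha)$. The remaining blocks are
\[
\bigl(\cH_r\otimes\operatorname{span}(f_l)\bigr)\oplus
\bigl(\cH_{r+1}\otimes\operatorname{span}(g_\alpha)\bigr),\qquad r\geq0 .
\]
On such a block $K_F=r+3-T_F-T_F^*$, where $T_F$ is the compression of $T$ and
maps the first summand into the second. For $\xi=\sum_l\xi_l\otimes f_l$ with
$\xi_l\in\cH_r$, equation \eqref{eq:bf} and the completeness relation of the
Pauli matrices give
\[
\|T_F\xi\|^2=\tfrac83\Bigl(2(r+2)\|\xi\|^2-\|a_1^*\xi_1+a_2^*\xi_2\|^2\Bigr).
\]
For $r=0$ this equals $8\|\xi\|^2$, and $8<3^2$. For $r\geq1$ we have
$(r+3)^2-\frac{16}3(r+2)=(r-1)(r+\frac53)\geq0$. Hence
$\|T_F\xi\|\leq(r+3)\|\xi\|$. For $\xi\neq0$, equality holds only if $r=1$ and
$\xi$ is a multiple of
\[
\eta:=a_1^*\ket0\otimes f_2-a_2^*\ket0\otimes f_1 .
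\]
Thus $K_F\geq0$, and its kernel is spanned by $\psi_0$ and one vector with $18$
quanta.

The vector $\eta$ satisfies
\begin{equation}\label{eq:eta}
T^*\eta=0,\qquad T\eta\in\cH_2\otimes\operatorname{span}(g_\alpha),\qquad
T^*T\eta=16\,\eta .
\end{equation}
The first identity is $b_1^*f_2=b_2^*f_1$. The second follows from
\eqref{eq:bf}, and the third from $[T^*,T]=\sN_b-\sN_a$.

\paragraph{Removing the compression.}
Let $B^1$ be zero on $F$ and equal to $\sN_b$ on $F^\perp$, except that
$B^1\ket{0,1}=2\ket{0,1}$. For $\varkappa\geq2$, put
\[
K_\varkappa:=\sN_a+B^0+\varkappa B^1-T-T^* .
\]
These operators preserve the finite-dimensional sectors with a fixed total
number of quanta. They increase with $\varkappa$, and $K_2\geq1$ on all but
finitely many sectors. On each sector, as $\varkappa\to\infty$, the eigenvalues
of $K_\varkappa$ converge to those of $K_F$ or tend to $+\infty$. So there is
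$\delta>0$ such that, for large $\varkappa$, all eigenvalues are at least
$\delta$, except for that of $\psi_0$ and the lowest one in the sector with $18$
quanta.

In that sector, let $K'$ be the compression of $K_\varkappa$ to $\sN_b\leq16$.
Its further compression to $\cH\otimes F$ is diagonal, with entries $4$ and
$18$. So $K'$ is invertible for large $\varkappa$, and by \eqref{eq:eta},
\[
\psi:=\eta+(K')^{-1}T\eta\longrightarrow\eta+\tfrac14T\eta
\qquad(\varkappa\to\infty).
\]
Write $\psi^{(k)}$ for the component of $\psi$ in $\cH_{18-k}\otimes\cH_k$. By
construction, $\psi^{(18)}=0$. By \eqref{eq:eta},
\[
K_\varkappa\psi=4\eta-T^*\psi^{(16)}
=:a_1^*\ket0\otimes r_2-a_2^*\ket0\otimes r_1,
\]
where $r_1,r_2\in\cH_{17}$ tend to zero.

The operator $K_\varkappa$ is real in the Fock basis and commutes with
$(-1)^{a_1^*a_1+b_1^*b_1}$. Hence the matrix $\langle f_i,r_l\rangle$ is real
and diagonal. The operator
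\[
D_\varkappa:=\sum_l\Bigl(\langle f_l,r_l\rangle\proj{f_l}
-\ket{r_l}\!\bra{f_l}-\ket{f_l}\!\bra{r_l}\Bigr)
\]
on $\cH_{17}$ is therefore self-adjoint, tends to zero, and satisfies
$D_\varkappa f_l=-r_l$. Take $B:=B^0+\varkappa B^1+D_\varkappa$. Then
$K=K_\varkappa+D_\varkappa$ annihilates $\psi_0$ and $\psi$. If
$\|D_\varkappa\|<\delta$, at most two eigenvalues of $K$ are nonpositive, so
$K\geq0$. The stated bounds on $B$ are clear.

\paragraph{The last component.}
It remains to show that $\psi^{(0)}\neq0$. Let $B^1_k:=B^1|_{\cH_k}$. Solving
$K\psi=0$ from $k=0$ upwards gives $\psi^{(k)}=\Delta_k^{-1}T\psi^{(k+1)}$ for
$0\leq k\leq15$, where
\[
\Delta_0=18,\qquad\Delta_k=18-k+\varkappa B_k^1-T^*\Delta_{k-1}^{-1}T .
\]
By induction, $\Delta_k/\varkappa\to B_k^1$ for $1\leq k\leq15$. These limits
are scalars except for $k=1$. So $\varkappa^{15}\psi^{(0)}$ converges to a
positive multiple of $T(B_1^1)^{-1}T^{16}\eta$.

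Write $h=\mathsf h(b^*)\ket0$ with a polynomial $\mathsf h$ of degree $16$. Then
$3\eta=(a_1^*b_2^*-a_2^*b_1^*)\,\mathsf h(b^*)\psi_0$, and $T$ commutes with the
first factor. Hence $T^{16}\eta$ is a positive multiple of
$(a_1^*b_2^*-a_2^*b_1^*)\,\mathsf h(a^*)\psi_0$. Applying $T(B_1^1)^{-1}$ to
this vector gives
\[
T\bigl(\tfrac12a_1^*b_2^*-a_2^*b_1^*\bigr)\mathsf h(a^*)\psi_0
=-\tfrac12\,a_1^*a_2^*\,\mathsf h(a^*)\psi_0\neq0 .
\]
So $\psi_1:=\psi/\|\psi\|$ has the required properties for large $\varkappa$.
\qed

\section{Potentials for the second input in the thermal example}

The forms \eqref{eq:JC} are two-mode Jaynes--Cummings Hamiltonians. We tune them
so that the ground states lie in a prescribed sector.

\begin{lemma}\label{lem:JC}
Let $0<w<\frac12$, let $\phi$ satisfy the bound in \eqref{eq:phi}, and put
$A(n)=n-\mu\phi(n)$. There is $\mu_0>0$ with the following property. For
$0\leq\mu\leq\mu_0$ and every $h\geq2$, there is a self-adjoint $B^{(h)}$ of
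norm $O(h)$ for which \eqref{eq:JC} holds, with zero expectation in
$\pi_h(\nu,t)$.
\end{lemma}

\begin{proof}
Put $p:=(h+2)/(1-w)$ and $p':=(h+2)/w$. Then $p+p'=g_h^2$ and
$pp'=g_h^2(h+2)$. Let $B^{(h)}$ equal $p-A(h)$ on $\cH_0$ and $p'-A(h+1)$ on
$\cH_1$. Below, $M$ denotes constants that depend only on $w$ and $\phi$.

On $\cH_0\otimes\cH_1$, the form \eqref{eq:JC} is the constant
\[
p'+A(0)-A(h+1)\geq2(h+2)-(1+M\mu)(h+1),
\]
which is positive for small $\mu$. The other blocks are
$(\cH_k\otimes\cH_0)\oplus(\cH_{k+1}\otimes\cH_1)$ with $k\geq0$. Their diagonal
entries are
\[
p_k=p+A(k)-A(h),\qquad p_k'=p'+A(k+1)-A(h+1).
\]
By \eqref{eq:Z}, the off-diagonal entry has norm at most $g_h\sqrt{k+2}$. It is
enough to show that $p_k,p_k'>0$ and $p_kp_k'\geq g_h^2(k+2)$.

Let $\Delta:=k-h$ and $\ell:=\min(k,h)+1$. For $\mu=0$, the entries are
$p+\Delta$ and $p'+\Delta$. They lie between $k+2$ and $M\ell(1+|\Delta|)$, and
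their product is $g_h^2(k+2)+\Delta^2$. By \eqref{eq:phi}, passing to
$\mu\in(0,1]$ changes each entry by at most $M\mu|\Delta|/\ell$. As $\Delta$ is
an integer, it changes the product by at most $M\mu\Delta^2$. Hence
$p_kp_k'\geq g_h^2(k+2)$ for all $k$ and $h$ once $\mu$ is small. Both entries
stay positive, by continuity in $\mu$.

Finally, the expectation in $\pi_h(\nu,t)$ is
\[
(1-w)p+wp'-2g_h\sqrt{w(1-w)(h+2)}=0 .\qedhere
\]
\end{proof}

\end{document}
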